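# How Much Do Joint Labels Add? The Exact-Law Best-of-K Horizon of a Common Monotone Response Has Exponent Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Do joint correctness patterns predict Best-of-$K$ success further than the accuracy at each rank? For unrestricted responses they do not: at evaluation depth $B$, both records support budgets of order $B^2$. We show that monotonicity changes the exponent. Assume independent candidates, one nondecreasing rank-correctness response common to all prompts, and exact knowledge of the law of the $B$ score-ordered labels. For every $\gamma<4$, this law determines Best-of-$K$ success at all $K\le B^\gamma$, up to an error polynomially small in $B$. No smoothness or slope bound is needed. Conversely, we construct two nondecreasing responses with the same law whose success probabilities differ by nearly one when $K$ is a large multiple of $B^4$. The prediction horizon is therefore $B^{4-o(1)}$, while rank accuracies remain limited to order $B^2$.

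## 1 Introduction

A shallow evaluation draws $B$ candidates, sorts them by score and records which are correct. Deployment draws $K\gg B$ candidates and keeps the best scored. Both are governed by the *response*, the probability of correctness at each score percentile. Anonymous (2027) shows that the full law of the sorted labels leaves exactly the same worst-case ambiguity as its $B$ marginals. Prediction at a fixed error stops at $K\asymp B^2$.

The responses attaining that bound oscillate. A natural assumption on a verifier is that a higher score never makes correctness less likely. Under this assumption, marginals still stop at order $B^2$. For joint labels, the same paper proves a strict gain at $(B,K)=(4,16)$ and nearly maximal ambiguity as $K\to\infty$ at fixed depth. It leaves the horizon open.

We determine its exponent. **For a common monotone response and exact laws, joint labels reach $K=B^{4-o(1)}$, and no method reaches beyond $O(B^4)$.** Equivalently, the depth needed for budget $K$ falls from order $K^{1/2}$ to $K^{1/4+o(1)}$.

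The limit comes from an explicit pair of concave polygons. The harder direction is to rule out every better pair, including responses with jumps and singular parts at many scales. We show that irregularity supplies information: where the integrated response departs from a polynomial at a resolvable frequency, joint labels can focus on the upper tail faster than marginals can. Where it does not, monotonicity forces the response to be flat. These two effects balance at exponent four.

## 2 Related Work

**Limits of extrapolation.** Dorner et al. (2026) show that nearly equal small-budget curves can have opposite limits. Fitas (2026) computes the exact ambiguity left by the first $B$ Best-of-$n$ means. Anonymous (2027) attains that value with identical joint laws. That paper also shows that, under a slope cap at most one, joint and marginal records have the same order of whole-curve ambiguity. We use its model without a slope cap.

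**Recovery from iterated integrals.** The label law is a word limit (Hàn et al., 2021) and a truncated path signature (Chen, 1958; Chang et al., 2017). Schell (2026) gives optimal inversion rates under Hölder conditions on the tangent. Kousholt and Schulte (2016) study the stability of convex bodies under moment agreement. Our question concerns the slope of an arbitrary concave curve at a shrinking distance from its endpoint. Our collision adapts the Chebyshev-node cancellation of Uhrig (2007) and Yang and Liu (2008), on which Anonymous (2027) also relies.

**Polynomial inequalities on curves.** Tangential Markov inequalities characterize algebraic submanifolds, and their exponents detect branching (Bos et al., 1995; 1998; Gendre, 2004). We borrow the distinction between polynomial, branched algebraic and nonalgebraic behavior. Our curves are nonsmooth and vary with $B$, so those theorems do not apply. We also use a determinant count in the style of Colding and Minicozzi (1997), and the dyadic comparison of polynomial approximants due to Campanato (1964).

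## 3 The monotone horizon

### 3.1 Records and ambiguity

Candidates have iid uniform score percentiles, which are unobserved. Given these, labels are independent, and a candidate at percentile $u$ is correct with probability $\eta(u)\in[0,1]$. The target and the depth-$B$ word law are

$$\theta_K(\eta)=\int_0^1Ku^{K-1}\eta(u)\,du,\qquad p_B(\eta)_w=B!\int_{u_1<\dots<u_B}\prod_{i=1}^B\eta(u_i)^{w_i}(1-\eta(u_i))^{1-w_i}\,du .$$

Let $W(B,K)$ be the supremum of $|\theta_K(\eta)-\theta_K(\tilde\eta)|$ over nondecreasing responses with $p_B(\eta)=p_B(\tilde\eta)$. The minimax error given the exact law is $W(B,K)/2$. The *horizon* at error $\epsilon$ is the largest $T$ such that this error is at most $\epsilon$ for every $K\le T$.

**Theorem 3.1 (Quartic horizon).**

*(a) For every $0<\gamma<4$ there are $c>0$ and $B_0$ such that, for $B\ge B_0$ and $K\le B^\gamma$, nondecreasing responses with $p_B(\eta)=p_B(\tilde\eta)$ satisfy*

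$$\int_0^1Ku^{K-1}|\eta(u)-\tilde\eta(u)|\,du\le B^{-c}. \tag{1}$$

*In particular, $W(B,K)\le B^{-c}$.*

*(b) For all $B,K\ge1$,*

$$W(B,K)\ge1-\frac{7(2B+1)^2}{\sqrt K}. \tag{2}$$

*For fixed $0<\epsilon<1/2$, the horizon thus lies between $B^{4-o(1)}$ and $O_\epsilon(B^4)$.*

With rank means alone, the monotone width is $2\operatorname{dist}_\infty(u^K,\mathcal P_B)$, where $\mathcal P_B$ denotes polynomials of degree at most $B$ (Anonymous, 2027, Appendix A.7). The corresponding horizon is $\Theta_\epsilon(B^2)$ (Newman and Rivlin, 1976).

### 3.2 A collision at the fourth power

Measure distance from the top by $v=1-u$, and put $h(v)=\eta(1-v)$. Word probabilities are $B!$ times the length-$B$ iterated integrals of the path $(\int_0^v(1-h),\int_0^vh)$, with words reversed. Monotone responses correspond to concave paths.

*Proof of Theorem 3.1(b).* Put $R=2B+1$, $\kappa=R^2/\sqrt K$ and $\delta=\kappa/(4R^4)$. We may assume $\kappa\le1/2$. For a real phase $s$, take the closed polygon with vertices $V_j$, $j\in\mathbb Z/2R\mathbb Z$, where

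$$x_j=\frac12-\frac{\cos(s+\pi j/R)}{2\cos(\pi/2R)},\qquad V_j=\Big(x_j,\ \kappa\big(2x_j-\tfrac12x_j^2\big)+(-1)^j\delta(1-x_j)\Big).$$

**Cancellation at every phase.** An iterated integral of length between $1$ and $B$ around this polygon is a trigonometric polynomial in $s$ of degree at most $2B$. At $s=\pi i/R$ we have $V_{-i+j}=V_{-i-j}$. The polygon then retraces itself, so the integral vanishes (Chen, 1958). This gives $2R>4B$ zeros per period. Hence the integral vanishes for every $s$.

**Two concave halves.** Set $s=\pi/2R$. Then $0=x_0<\dots<x_{R-1}=1$, with gaps at least $R^{-2}$, and $x_{-1-j}=x_j$. The paths

$$V_{-1},V_0,\dots,V_{R-1}\qquad\text{and}\qquad V_{-1},V_{-2},\dots,V_{-R}$$

have the same endpoints. The first followed by the reverse of the second is our polygon. By Chen's concatenation identity, their iterated integrals agree through length $B$.

The first path starts with a vertical edge of length $2\delta$. Every other edge has slope within $2\delta R^2=\kappa/(2R^2)$ of $\kappa(2-\bar x)$, where $\bar x$ is the abscissa of its midpoint. Consecutive midpoints differ by at least $R^{-2}$. The slopes on each path are therefore nonincreasing and lie in $[0,3\kappa]$.

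Both paths have the same $\ell^1$ length, which is at most two. Scale it to one and parametrize by $\ell^1$ arclength. This yields monotone responses with equal word laws, $h=1$ on $[0,\delta]$ and $\tilde h\le3\kappa$. Their gap is at least $1-1/(K\delta)-3\kappa=1-7\kappa$. ∎

## 4 Why joint labels reach further

### 4.1 Test functions supplied by the response

Extend $h$ by zero beyond one. Write $Jf(v)=\int_0^vf$ and $H=Jh$. Let $\mathcal A_0$ be the constants, and let $\mathcal A_{k+1}$ be spanned by $f$, $Jf$ and $J(fh)$ for $f\in\mathcal A_k$. We call $k$ the *degree* and round real indices down. The shuffle identity gives $\mathcal A_j\mathcal A_k\subset\mathcal A_{j+k}$, with coefficients independent of $h$. Elements of $\mathcal A_k$ are $O(v^k)$ at infinity. The definition makes sense for every measurable $h:[0,\infty)\to[0,1]$ and commutes with dilations of $v$.

For $f\in\mathcal A_k$, let $\tilde f$ be the same combination of iterated integrals formed from $\tilde h$. Since $p_B$ determines all shorter word laws, equal laws and $2k+3\le B$ imply, for every $x$,

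$$\int_0^1f^2=\int_0^1\tilde f^2,\qquad\int_0^1(v-x)^2f^2=\int_0^1(v-x)^2\tilde f^2,\qquad\int_0^1hf^2=\int_0^1\tilde h\tilde f^2. \tag{3}$$

It therefore suffices to concentrate $f^2$ near a chosen point for *one* response. The first two identities transfer this concentration to the other.

We concentrate in stages. Put $w_s(v)=\max\{1,v/s\}$. For $s<t$ and $1\le k\le l$, an **$(s,t;k,l)$-bridge** with constant $C$ is a function $\chi\in\mathcal A_{Cl}$ such that

$$|\chi|\le w_s^{-k}w_t^{\,l}\ \text{ on }[0,\infty),\qquad|\chi(v)|\ge1-Cl^2v/s\ \text{ on }[0,s]. \tag{4}$$

Multiplying by a bridge converts decay of order $l$ beyond $t$ into decay of order $k$ beyond $s$. Its *loss* is $l/k$. Increasing $l$ preserves (4). The product of an $(s,t;k,l)$-bridge and a $(t,t';l,l')$-bridge is an $(s,t';k,l')$-bridge, and their constants add.

Ordinary polynomials give loss $O(\sqrt{t/s})$, which corresponds to the quadratic horizon. A nonpolynomial function in the algebra improves on this.

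**Proposition 4.1 (Gain from a nonpolynomial function).** *Given an integer $m\ge1$, $C_0>0$ and $0<\varepsilon<1/20$, there is $C$ with the following property. Let $h:[0,\infty)\to[0,1]$ be measurable. Suppose $g\in\mathcal A_m$ and $\omega\ge1$ satisfy*

$$|g|\le C_0w_1^m,\qquad|g'|\le\omega w_1^m,\qquad\operatorname{dist}(g,\mathcal P_m)\ge1,$$

*where distances are in $C[0,1]$. Put $\beta=0$ if $\operatorname{dist}(Jg,\mathcal P_{m+1})\le1/C$, and $\beta=1/4$ otherwise. Then, for some power of two $t\in[2,C]$ and every $k\ge C\omega^{1+\varepsilon}$, there is a $(1,t;k,t^{\beta+9\varepsilon}k)$-bridge with constant $C$.*

**Branching or excess dimension.** Pass to a limit of the graphs of $g$. If the limit is algebraic, it supplies either a decaying function or a fractional power of $v$. A fractional power allows Chebyshev localization in $v^{1/q}$ with $q\ge2$. If the limit is not algebraic, polynomials on it have quadratically growing dimension. We use that dimension to match the signs of a smoothed dual obstruction. Appendix A gives the proof.

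### 4.2 From local gains to exponent four

Start with decay order $B$ at scale one. Losses of $(t/s)^{1/4}$ exhaust this order at scale $B^{-4}$. However, Proposition 4.1 is unavailable where $H$ is a polynomial up to oscillations that are too fast to resolve.

Monotonicity handles those scales. The quantity

$$Y(t)=\int_0^t\big(h(v)-h(t)\big)\,dv \tag{5}$$

measures the departure of $H$ from a line on $[0,t]$. In a nearly polynomial region, either $Y$ shrinks quadratically or subtracting the polynomial exposes a cutoff at almost no cost. When $Y$ shrinks, a function of $H$ can complete the localization at a cost proportional to $\sqrt Y$. Appendix B shows that this saving compensates for the scales crossed with ordinary polynomials.

## 5 Discussion and Limitations

Under monotonicity, discarding dependence between labels halves the exponent of the prediction range.

The response must be common to all prompts. Word probabilities of a threshold response are degree-$B$ polynomials in the threshold. Mixtures of thresholds can therefore attain the marginal width, and their horizon is quadratic.

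Theorem 3.1 concerns exact laws and gives no finite-sample guarantee. Its constants $c$ and $B_0$ come from compactness and are not explicit. We do not determine whether the $o(1)$ in the exponent can be removed.

## References

Anonymous. How far can shallow evaluation see? The limits of Best-of-K prediction. Under review at ICLR, 2027.

L. Bos, N. Levenberg, P. Milman and B. A. Taylor. Tangential Markov inequalities characterize algebraic submanifolds of $\mathbb R^N$. *Indiana Univ. Math. J.*, 44, 1995.

L. Bos, N. Levenberg, P. Milman and B. A. Taylor. Tangential Markov inequalities on real algebraic varieties. *Indiana Univ. Math. J.*, 47, 1998.

S. Campanato. Proprietà di una famiglia di spazi funzionali. *Ann. Scuola Norm. Sup. Pisa*, 18, 1964.

J. Chang, N. Duffield, H. Ni and W. Xu. Signature inversion for monotone paths. *Electron. Commun. Probab.*, 22, 2017.

K.-T. Chen. Integration of paths: a faithful representation of paths by noncommutative formal power series. *Trans. Amer. Math. Soc.*, 89, 1958.

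T. H. Colding and W. P. Minicozzi II. Harmonic functions on manifolds. *Ann. of Math.*, 146, 1997.

F. E. Dorner, Y. Chen, A. F. Cruz and F. Yang. ROC-n-reroll: How verifier imperfection affects test-time scaling. *ICLR*, 2026.

R. Fitas. The geometry of AI validation: From structural blindness to reusable audits. arXiv:2608.21496, 2026.

L. Gendre. Inégalités de Markov tangentielles locales sur les courbes algébriques singulières de $\mathbb R^n$. arXiv:math/0410599, 2004.

H. Hàn, M. Kiwi and M. Pavez-Signé. Quasi-random words and limits of word sequences. *European J. Combin.*, 98, 2021.

A. Kousholt and J. Schulte. Reconstruction of convex bodies from moments. arXiv:1605.06362, 2016.

D. J. Newman and T. J. Rivlin. Approximation of monomials by lower degree polynomials. *Aequationes Math.*, 14, 1976.

A. Schell. The path signature as a vector measure. arXiv:2612.48865, 2026.

G. S. Uhrig. Keeping a quantum bit alive by optimized π-pulse sequences. *Phys. Rev. Lett.*, 98, 2007.

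W. Yang and R.-B. Liu. Universality of Uhrig dynamical decoupling for suppressing qubit pure dephasing and relaxation. *Phys. Rev. Lett.*, 101, 2008.

## A Constructing bridges

### A.1 Polynomial bridges and normalization

For $t\ge2s$, let $d=\lceil\sqrt{2t/s}\,\rceil$ and let $T_d$ be the Chebyshev polynomial. Define

$$\Pi_{s,t}(v)=\frac{1-T_d(1-v/t)}{d^2v/t}.$$

On $[-1,1]$ we have $|T_d|\le1$, $|T_d'|\le d^2$ and $|T_d''|\le d^4/3$. Outside it, $|T_d(x)|\le|2x|^d$. These bounds give

$$\Pi_{s,t}\ge(1-v/s)_+\ \text{ on }[0,t],\qquad|\Pi_{s,t}|\le w_s^{-1}w_t^{5\sqrt{t/s}}\ \text{ on }[0,\infty). \tag{6}$$

Thus $\Pi_{s,t}^{\lceil k\rceil}$ is a bridge with loss $10\sqrt{t/s}$ and constant one. In particular, doubling the scale has loss at most $16$.

**Lemma A.1 (Normalization).** *Let $s<t$, $1\le k\le l$, $C\ge1$ and $f\in\mathcal A_{Cl}$. Suppose $|f|\le w_s^{-k}w_t^l$ on $[s,\infty)$, $I=\int_0^tf^2\ge s$, and $\int_0^vf^2\le Cl^2Iv/s$ for $v\le s$. Then $\chi=1-J(f^2)/I$ is an $(s,t;k,2l)$-bridge with constant $2C$.*

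*Proof.* The degree bound and the bounds on $[0,s]$ are immediate. On $[s,t]$ we have $0\le\chi\le s^{-1}\int_v^\infty w_s^{-2k}\le w_s^{-k}$. Beyond $t$ the bound on $|f|$ is nondecreasing, so $|\chi|\le w_s^{1-2k}w_t^{2l}$. ∎

### A.2 Excess dimension removes the dual obstruction

Let $e_1,\dots,e_D$ be the standard basis of Euclidean $\mathbb R^D$.

**Lemma A.2 (Sign matching).** *For $R\ge2$ and $0<\varepsilon<1$ there is $\kappa=\kappa(R,\varepsilon)$ with the following property. Let $j\ge1$ and $D\ge\kappa j$ be integers. Suppose $\Phi\in(\mathcal A_j)^D$, $\omega\ge1$ and $x_1,\dots,x_D\in[1/R,1/2]$ satisfy*

$$|\Phi|\le(Rw_1)^j,\qquad|\Phi'|\le\omega\ \text{ on }[0,\kappa],\qquad|\Phi(x_i)-e_i|\le1/8 .$$

*Then for every integer $k\ge C(R,\varepsilon,j,D)\,\omega^{1+\varepsilon}$ there is $f\in\mathcal A_k$ with $|f-1|\le1/2$ on $[0,k^{-2}]$ and $|f(v)|\le(v/R)^k$ on $[1,\infty)$.*

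*Proof.* Choose $\rho$ so that $1/\rho$ is an integer at least $(8R^3)^8$. Set

$$p=\lceil1/\varepsilon\rceil,\qquad n=100pj\rho^{-2},\qquad\kappa=10^5p\rho^{-4}.$$

**1. Smooth the obstruction.** Suppose no such $f$ exists. Apply Hahn–Banach to $\mathcal A_{k-1}$ in the space of continuous $o(v^k)$ functions on $[0,k^{-2}]\cup[1,\infty)$, normed relative to the two tolerances. We obtain a signed measure $\nu$ on this set which annihilates $\mathcal A_{k-1}$ and satisfies

$$\nu[0,k^{-2}]\ge1,\qquad|\nu|[0,k^{-2}]\le2,\qquad\int_{[1,\infty)}t^k\,d|\nu|\le R^k.$$

With $a=\lfloor k/2\rfloor$, put

$$\varphi(v)=\int_{[0,v]}(v-t)^a\,d\nu(t)=-\int_{(v,\infty)}(v-t)^a\,d\nu(t).$$

For $F\in\mathcal A_{k/4}$, Fubini's theorem gives

$$\int_0^\infty F\varphi=\pm a!\int J^{a+1}F\,d\nu=0. \tag{7}$$

For large $k$, the two formulas for $\varphi$ yield

$$|\varphi|\le2\rho^a\ \text{ on }[0,\rho],\qquad\varphi\ge v^a/2\ \text{ on }[\rho,1),\qquad|\varphi|\le R^kv^{-k/2}\ \text{ on }[1,\infty). \tag{8}$$

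Divide $[1,1/\rho]$ into cells of length $\rho$. On each cell, freeze the upper integration limit in the first formula at the left endpoint. This gives a piecewise polynomial $\bar\varphi$ of degree at most $a$, with $|\varphi-\bar\varphi|\le R^k\rho^a$. Apart from cell endpoints, $\{\bar\varphi<0\}$ is a union of at most $k\rho^{-2}$ disjoint open intervals. We construct $F$ with essentially the same signs.

**2. Group the negative intervals.** Fix $\delta>0$ with $(2\delta)^{1/(100j)}(R/\rho)^{1/4}\le\rho$. Call an interval *short* if its length is at most $c_1\omega^{-1-\varepsilon}$. The constant $c_1\le\delta$ will depend only on $R,\varepsilon,j,D$. By the lower bound on $k$, at most $k/50$ intervals are not short.

Call a list of short intervals $(z_\iota,z_\iota')$ *independent* if each $\Phi(z_\iota)$ is at distance at least $\delta$ from the span of its predecessors. Remove independent lists of length $n$, called *groups*, for as long as possible. Among the remaining short intervals take a maximal independent list, and let $U_0$ be the span of its vectors. Every remaining left endpoint $z$ satisfies $\operatorname{dist}(\Phi(z),U_0)\le\delta$.

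Call an index $i$ *bad* for a subspace if the projection of $e_i$ onto it has norm above $1/2$. A subspace of dimension at most $n$ has at most $4n$ bad indices. Since $D\ge1000n\rho^{-2}$, averaging gives an index $i$ with two properties: it is not bad for $U_0$, and the groups for whose spans it is bad contain at most $k/50$ intervals in total. Discard those groups. On $I_0=[x_i,x_i+1/k]$ we have $|\Phi-e_i|\le1/4$.

**3. Match one group at bounded degree.** For an interval $(z,z')$, put $q(v)=(1-v/z)(1-v/z')$. It is negative exactly on that interval.

Fix a retained group. Its vectors $\Phi(z_\iota)$ are bounded and have Gram determinant at least $\delta^{2n}$. Also $|\Phi(z_\iota')-\Phi(z_\iota)|\le c_1$. For small $c_1$, there are therefore linear forms $L_\iota,L_\iota^*$ in $\Phi$ such that

$$L_\iota(z_{\iota'})=L_\iota^*(z'_{\iota'})=\mathbf 1\{\iota=\iota'\}.$$

Their coefficient norms are at most a constant $C_1$ independent of $c_1$.

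Project $e_i$ onto the orthogonal complements of $\operatorname{span}\{\Phi(z_\iota)\}$ and $\operatorname{span}\{\Phi(z_\iota')\}$. Pairing these two projections with $\Phi$ gives forms $L,L^*$ of coefficient norm at most one. They vanish at all left and all right endpoints, respectively. For small $c_1$, both are at least $1/4$ on $I_0$. Define

$$P=(LL^*)^{2p}+\frac1{nC_1^{4p}}\sum_\iota(L_\iota L_\iota^*)^{2p}q_\iota\ \in\ \mathcal A_{6pj}.$$

Outside the intervals of the group, $P\ge0$. On one of them, $(z,z')$, put $X=\omega^2(v-z)(z'-v)\le c_1^2\omega^{-2\varepsilon}$. Its own summand is at most $-cX/\omega^2$. Every other term contains the $2p$th powers of a form vanishing at $z$ and of a form vanishing at $z'$. These terms total at most $CX^{2p}$. Since $X^{2p-1}\le c_1^2\omega^{-2}$, a small $c_1$ ensures $P\le0$ there.

**4. Assemble the test function.** Let $L_0$ be the form obtained by projecting $e_i$ onto $U_0^\perp$. It is at least $1/4$ on $I_0$, and $|L_0|\le2\delta$ on the remaining short intervals. Let $F$ be the product of:

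- the factor $P$ of every retained group;
- the factor $q$ of every interval that is not short or lies in a discarded group;
- $L_0^{2\lfloor k/(100j)\rfloor}$.

The degrees sum to at most $0.06k+0.08k+0.02k\le k/4$. A factor of degree $d$ is bounded by $(Rw_1)^d$ and is at least $4^{-d}$ on $I_0$. Thus $|F|\le(Rw_1)^{k/4}$, $F\ge4^{-k}$ on $I_0$, and $F\ge0$ on $[0,1]$.

On the remaining short intervals, the choice of $\delta$ gives $|F|\le\rho^k$. Elsewhere in $[1,1/\rho]$, $F\bar\varphi\ge0$ almost everywhere. Combining these facts with (8) and $|\varphi-\bar\varphi|\le R^k\rho^a$,

$$\int_0^\infty F\varphi\ \ge\ \frac{(4R)^{-k}}{2k}-4R^{2k}\rho^{k/4-2}\ \ge\ \frac{(4R)^{-k}}{2k}-4(8R)^{-k}\ >\ 0$$

for large $k$. This contradicts (7). ∎

### A.3 Proof of Proposition 4.1

Suppose the statement fails for $C=n$ and data $(h_n,g_n,\omega_n)$, for every $n$. Pass to a subsequence on which $\beta$ is constant and the graphs of $g_n$ converge, in the Kuratowski sense, to a closed set $Z\subset[0,\infty)\times\mathbb R$. By the intermediate value theorem, each vertical fibre of $Z$ is a nonempty interval. For a polynomial $P(v,y)$, put $\|P\|_s=\max_{Z\cap\{v\le s\}}|P|$.

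Call $(s,t)$ *passable with loss $\lambda$* if, for some $C$, all large $n$ and all $k\ge C\omega_n^{1+\varepsilon}$, there is an $(s,t;k,\lambda k)$-bridge for $h_n$ with constant $C$. Losses multiply under concatenation. It suffices to prove the following claim.

**Claim.** For $s=2^i$, with $i$ in a set of lower density at least $1-\varepsilon$, some power of two $t>s$ makes $(s,t)$ passable with loss $(t/s)^{\beta+\varepsilon}$.

Indeed, start at one, take such a step whenever it is available, and otherwise double the scale. On reaching a large $t$ we have doubled at most $2\varepsilon\log_2t$ times. The total loss is at most $t^{\beta+9\varepsilon}$, contradicting the choice of the sequence.

**1. A polynomial criterion.** Suppose $s<t$, $k_0>0$, $l_0>k_0+m\deg P$, and

$$\|P\|_s>1,\qquad|P|\le w_s^{-k_0}w_t^{l_0}\ \text{ on }Z\cap\{v\ge s\}. \tag{9}$$

Then $(s,t)$ is passable with loss $4l_0/k_0$.

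To see this, shrink $P$ slightly. For large $n$, the second inequality then holds along the graph of $g_n$: use convergence on a compact range and the growth bound on $g_n$ beyond it. On $[0,t]$, $|P(v,g_n(v))|$ has maximum at least $1+c$ and Lipschitz constant $O(\omega_n)$. With $b=\lceil k/k_0\rceil$, the function $f=P(v,g_n)^b$ satisfies

$$\int_0^tf^2\ge\frac{c}{b\omega_n}\max_{[0,t]}f^2\ge s$$

once $k\ge C\omega_n$. Lemma A.1 applies with $l=l_0b$.

**2. The nonalgebraic case.** Suppose no nonzero polynomial vanishes on $Z$. Choose powers of two $\Lambda,\Gamma$ with $\Lambda^\varepsilon\ge8$ and $\Gamma^\varepsilon\ge320\Lambda^2$, and put $R=2\Gamma^2$. Let $V$ be the space of polynomials in $(v,y)$ of degree at most $d$. Put $D=\binom{d+2}2$ and $j=\lceil2m/\varepsilon\rceil d$. Take $d$ so large that $D\ge2\kappa(R,\varepsilon)j$.

We use Fekete nodes. For a weight $\varpi$ and a fixed basis $(Q_i)$, choose points $x_i$ maximizing $|\det Q_i(x_{i'})|/\prod_i\varpi(x_i)$. Cramer's rule then gives a basis with

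$$|P_i|\le\varpi,\qquad P_i(x_{i'})=\varpi(x_i)\mathbf 1\{i=i'\}. \tag{10}$$

The maxima below are attained because $j>md$.

Let $\Delta(s)>0$ be the maximum for $V$ on $Z$ with weight $w_s^j$. The growth bound gives $\Delta(s)\le Cs^{mdD}$ for $s\ge1$. If $N_s$ maximizing nodes have $v>2s$, then $\Delta(2s)\ge2^{jN_s}\Delta(s)$. Hence

$$\sum_{i<L}N_{2^i}\le\varepsilon DL/2+O(1).$$

For a set of $i$ of lower density at least $1-\varepsilon$, at least $D/2$ nodes therefore have $v\le2^{i+1}$. Fix such an $i$ and put $s=2^{i+1}$. The corresponding basis elements in (10) span a space $V'$, of dimension at least $D/2$, on which

$$|P|\le Dw_{s/2}^j\|P\|_s\le(4w_s)^j\|P\|_s\quad\text{on }Z. \tag{11}$$

Put $\|P\|'=\sup_{Z\cap\{v\ge s\}}|P|w_s^{-2j}$. If some $P\in V'$ has $\|P\|_s>\Lambda^{4j}\|P\|'$, a multiple of it satisfies (9) with $t=\Lambda s$, $k_0=2j$ and $l_0=4j$. The loss is $8\le\Lambda^\varepsilon$, as required.

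Otherwise, apply (10) to $V'$ on $Z\cap\{v\ge s\}$ with weight $w_s^{2j}$. By (11), the new basis satisfies $|P_i|\le(4\Lambda^4w_s)^j$ on all of $Z$. Its nodes must consequently have $s\le v\le4\Lambda^4s$.

Divide each $P_i$ by its value at its node, evaluate along $g_n$, and rescale $v$ by $s'=16\Lambda^4s$. For large $n$, the resulting vector satisfies the hypotheses of Lemma A.2 with $\omega=O(\omega_n)$. Here we use $j>md$ and $R>128\Lambda^8$ to transfer the size bound from $Z$ to the graphs.

For the function $f$ from that lemma, $|2kf|\le(v/\Gamma^2)^k\le w_1^{-k}w_\Gamma^{2k}$ on $[1,\infty)$. The bounds on $[0,k^{-2}]$ verify the other hypotheses of Lemma A.1 for $2kf$. Allowing for rounding of $k$, $(s',\Gamma s')$ is passable with loss $8$. By (6), $(s,s')$ is passable with loss $40\Lambda^2$. The total is at most $\Gamma^\varepsilon$, proving the claim in this case.

**3. An algebraic limit with a decaying polynomial.** Now suppose a nonzero polynomial $Q$ vanishes on $Z$. For large $v$, the fibres of $Z$ are finite and hence are single points. There $Z$ is one algebraic branch, with a convergent Puiseux expansion at infinity.

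Suppose some polynomial $P$ tends to zero along this branch but does not vanish identically on $Z$. Fix $j>m\deg P$ and a power of two $\Lambda$ with $\Lambda^\varepsilon\ge8$. For all large $s$, a fixed multiple of $P$ satisfies (9) with $t=\Lambda s$, $k_0=j$ and $l_0=2j$. The claim follows.

**4. A branched algebraic limit.** In the remaining case, every polynomial tending to zero along the branch vanishes on $Z$. This applies to $Q$ with all its factors $v-c$ removed. Every fibre is therefore a single point, and $g_n$ converges locally uniformly to a continuous function $g$.

Since $\operatorname{dist}(g,\mathcal P_m)\ge1$ and $|g|\le C_0w_1^m$, $g$ is not a polynomial. Also $\operatorname{dist}(Jg,\mathcal P_{m+1})>0$, so $\beta=1/4$.

Let $\pi$ be the polynomial part of the Puiseux expansion of $g$. Then $g-\pi$ cannot tend to zero. Hence $g-\pi\sim cv^{i/q}$, with $c\neq0$ and coprime integers $i\ge1$, $q\ge2$. Every integer $r\ge r_0=iq$ has the form $aq+bi$ with $a\ge0$ and $0\le b<q$. Thus

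$$P_r=v^a\big((y-\pi(v))/c\big)^b$$

has degree $O(r)$ and is asymptotic to $v^{r/q}$ on $Z$.

Put $\alpha=4^{-r_0-2}$. For a power of two $\Lambda$, let $\Theta(x)$ be the multiple of $x^{r_0}\Pi_{\alpha,\Lambda}(x)^{r_0+1}$ with $\Theta(\alpha/2)=2$. By (6),

$$|\Theta(x)|\le\tfrac14x^{-1}w_\Lambda(x)^{C\sqrt\Lambda}\qquad(x\ge1),$$

with $C$ independent of $\Lambda$. Replace each monomial $x^r$ of $\Theta$ by $s^{-r/q}P_r$. The resulting polynomial has degree $O(\sqrt\Lambda)$. As $s\to\infty$, it differs from $\Theta((v/s)^{1/q})$ by $o(w_s^{C\sqrt\Lambda})$, uniformly on $Z$.

For all large $s$, it therefore satisfies (9) with $t=\Lambda^qs$, $k_0=1/q$ and $l_0=O(\sqrt\Lambda)$. The loss is $O(\sqrt\Lambda)$. Because $q\ge2$, this is at most $(\Lambda^q)^{1/4+\varepsilon}$ for large $\Lambda$. ∎

## B Proof of Theorem 3.1(a)

Suppose (a) fails. Along a sequence $B\to\infty$, there are monotone pairs with equal word laws and budgets $K\le B^\gamma$ for which the integral in (1) is $B^{-o(1)}$. We pass to subsequences freely. Constants do not depend on $B$.

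### B.1 Locating a disagreement

After exchanging the responses if necessary,

$$\tau_0=\int_0^1K(1-v)^{K-1}(h-\tilde h)_+\,dv=B^{-o(1)}.$$

For a level $y\in(0,1)$, let $x(y)$ and $\tilde x(y)$ be the lengths of $\{h>y\}$ and $\{\tilde h>y\}$. Then $\tau_0=\int_0^1[(1-\tilde x)^K-(1-x)^K]_+\,dy$. The integrand is at least $\tau_0/2$ on a set of levels of measure at least $\tau_0/2$. Since $K(1-v)^{K-1}\le\min\{K,1/v\}$, these levels satisfy $x\ge\tau_0/(2K)$ and $\tilde x\le xe^{-\tau_0/2}$.

Divide the range of $\log x$ into $B^{o(1)}$ bins of length $\tau_0/4$. One bin contains two such levels separated by $B^{-o(1)}$. We obtain a level $h_0$, a number $\tau=B^{-o(1)}\le1/8$ and a scale $x_0=B^{-\xi+o(1)}\le1$, with $0\le\xi\le\gamma$, such that

$$h\ge h_0+\tau\ \text{ on }[0,x_0),\qquad\tilde h\le h_0\ \text{ on }((1-4\tau)x_0,1],\qquad h\le h_0\ \text{ on }[2x_0,\infty). \tag{12}$$

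Put $x_1=(1-2\tau)x_0$ and $x_2=(1-\tau)x_0$. We will concentrate a test function near $x_1$. Until Appendix B.5, assume $\xi>0$.

### B.2 Flatness, wavelength and cost

For $0\le\sigma<\xi$, put $s_\sigma=2^{-\lfloor\sigma\log_2B\rfloor}$. For integers $a\ge0$ and $m\ge1$, define

$$E_{a,m}(s)=\min_{q\in\mathcal P_{a+m}}\max_{[0,s]}|J^aH-q|.$$

Both $Y$ and $E_{a,m}$ are nondecreasing. By Helly's selection theorem, we may assume that the following limits exist in $[0,\infty]$ for every $\sigma,a,m$:

$$\mathsf y(\sigma)=\lim-\log_BY(s_\sigma),\qquad\mathsf e_{a,m}(\sigma)=\lim-\log_BE_{a,m}(s_\sigma).$$

By (5) and (12), $\sigma\le\mathsf y(\sigma)\le\xi$. The limits $\mathsf e_{a,m}$ increase with $m$; call their supremum $\mathsf e_a$.

**Wavelength.** Suppress $m$ and $s$, and let $r_a$ be a best residual. Integration gives $E_{a+1}\le sE_a$. For $i=1,2$, the function $r_a-J^ir_{a-i}$ is a polynomial bounded by $2s^iE_{a-i}$ on $[0,s]$. Markov's inequality therefore gives $|r_{a+1}''|\le CE_{a-1}$ there. Apply Landau's inequality,

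$$\|f'\|\le C\big(\|f\|^{1/2}\|f''\|^{1/2}+\|f\|/s\big),$$

to $r_{a+1}$. It yields $E_a^2\le CE_{a-1}E_{a+1}$.

Thus $\mathsf e_a$ is concave in $a$, with increments at least $\sigma$. The limit

$$\ell(\sigma)=\lim_{a\to\infty}\mathsf e_a(\sigma)/a\in[\sigma,\infty]$$

exists and is nondecreasing in $\sigma$. Where it is finite, all $\mathsf e_a$ are finite and their increments decrease to it. One may read $B^{-\ell(\sigma)}$ as the longest wavelength of the nonpolynomial part of $H$ on $[0,s_\sigma]$.

**Cost.** A *$(\sigma,n)$-cutoff* is a sequence of functions $\chi$ satisfying, for some $s=B^{-\sigma+o(1)}$,

$$|\chi|\le w_s^{-B^n}\ \text{ on }[0,1],\qquad|\chi|\ge1-o(1)\ \text{ on }[0,x_2]. \tag{13}$$

On $\Omega=\{\sigma\ge0,\ n\ge0,\ 2n+\sigma<\xi\}$, let $\mathsf d(\sigma,n)$ be the infimum of $d\ge n$ for which such a cutoff exists with degree at most $B^{d+o(1)}$. It is nondecreasing in both arguments. Taking $\chi=1$ gives $\mathsf d(0,n)=n$.

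Replacing $\chi$ by $1-(1-\chi^2)^b$, where $b=\lceil\log^2B\rceil$, replaces $s$ by $bs$ and makes the $o(1)$ in the lower bound smaller than every power of $B$. We can then take any power of polynomial size. This *amplification* gives

$$\mathsf d(\sigma,n')\le\mathsf d(\sigma,n)+(n'-n)_+ .$$

Multiplying a cutoff by a power of the polynomial in (6) gives

$$\mathsf d(\mu,n)\le\mathsf d\big(\sigma,\ n+(\mu-\sigma)/2\big)\qquad(\sigma\le\mu,\ (\mu,n)\in\Omega). \tag{14}$$

Amplification absorbs the factors $B^{o(1)}$. These inequalities show that $\mathsf d$ is finite and continuous on $\Omega$.

### B.3 Three improvements on the polynomial rule

**Lemma B.1.** *Let $0\le\sigma<\mu$ and $(\mu,n)\in\Omega$.*

*(i) If $\ell(\alpha)-\alpha\le n+(\mu-\alpha)/4$ for all $\alpha\in(\sigma,\mu)$, then $\mathsf d(\mu,n)\le\mathsf d(\sigma,n+(\mu-\sigma)/4)$.*

*(ii) If $0<\ell(\alpha)-\alpha\le n$ for all $\alpha\in(\sigma,\mu)$, then $\mathsf d(\mu,n)\le\mathsf d(\sigma,n)$.*

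*(iii) If $\mu<\ell(\sigma)$ and $\mathsf y(\mu)-2\mu<\mathsf y(\sigma)-2\sigma$, then $\mathsf d(\mu,n)\le\mathsf d(\sigma,n)$.*

*Proof of (i) and (ii).* Put $\beta=1/4$ in (i), $\beta=0$ in (ii), and $n(\alpha)=n+\beta(\mu-\alpha)$. Note that $2n(\alpha)+\alpha\le2n+\mu<\xi<4$. Fix a small $\varepsilon>0$. The constants in $O(\varepsilon)$ below are absolute.

**1. Control the frequency at most scales.** Choose $a\ge1$ so that $\mathsf e_a-\mathsf e_{a-1}<\ell+\varepsilon$ on $(\sigma,\mu)$ outside a set of measure $\varepsilon$. Recall also that $\mathsf e_{a+1}-\mathsf e_a\ge\ell$. Take $m$ large, and then $B$ large. By pointwise convergence, all but $O(\varepsilon\log B)$ dyadic scales $s=s_\alpha$ in the range satisfy

$$\frac{sE_{a-1}(s)}{E_a(s)}\le B^{n(\alpha)+\varepsilon},\qquad\text{and, if }\beta=0,\quad\frac{E_{a+1}(s)}{sE_a(s)}\le\frac1{\log B}. \tag{15}$$

**2. Control growth at most scales.** We also require, for $b\in\{a-1,a\}$,

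$$E_b(2^is)\le2^{i(m-1)}E_b(s)\qquad\text{for every }i\ge0. \tag{16}$$

Fix $b$. Start at the smallest dyadic scale in $[s_{\mu-\varepsilon},1]$ where (16) fails. Jump to a scale witnessing the failure, and repeat from the next failing scale. The jumps cover all failing scales. Let $T$ be their total length, counted in doublings.

We have $E_b(S)\le S^{b+1}$ for every $S$. Also $E_b(s_{\mu-\varepsilon})\ge B^{-C_a}$ for large $B$, where $C_a=\mathsf e_a(\mu-\varepsilon)+1$ is independent of $m$. The last jump ends at a scale at most $2^T$. Therefore

$$2^{(m-1)T}B^{-C_a}\le2^{(a+1)T}.$$

For large $m$, this gives $T\le\varepsilon\log_2B$. Call a scale *good* if it satisfies (15) and (16).

**3. Apply Proposition 4.1.** At a good scale, the best approximants on $[0,2^is]$ and $[0,2^{i+1}s]$ differ by at most $2E_b(2^{i+1}s)$ on the smaller interval. Extrapolating these polynomials and summing with (16) gives

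$$|r_b|\le CE_b(s)w_s^{m+b}\quad\text{on }[0,\infty).$$

Put $g(v)=r_a(sv)/E_a(s)$. The polynomial $r_a-Jr_{a-1}$ is bounded by $2sE_{a-1}(s)$ on $[0,s]$, so Markov's inequality controls its derivative. Hence $g$ satisfies the hypotheses of Proposition 4.1 for $h(s\,\cdot)$, with degree $m+a$ and $\omega=CsE_{a-1}(s)/E_a(s)$. The second ratio in (15) equals $\operatorname{dist}(Jg,\mathcal P_{m+a+1})$. A bridge with loss exponent $\beta+9\varepsilon$ is therefore available.

**4. Concatenate.** Start at $s_\mu$ with order $B^{n+4\varepsilon}$ and move outward. At good scales use that bridge, increasing the order by exactly its stated loss. At other scales, double the scale and multiply the order by $16$. The order at $s_\alpha$ then lies between $B^{n(\alpha)+4\varepsilon-o(1)}$ and $B^{n(\alpha)+O(\varepsilon)}$. Since $n(\alpha)<2$, the lower bound exceeds the required $C\omega^{1+\varepsilon}$.

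Stop on passing the scale of a $(\sigma,n(\sigma)+O(\varepsilon))$-cutoff, and multiply that cutoff by all the bridges. The bridges have total degree at most $B^{n(\sigma)+O(\varepsilon)}$. By (4), their deficits from one on $[0,x_2]$ sum to at most $B^{2n+\mu-\xi+O(\varepsilon)}=o(1)$. The product is a $(\mu,n)$-cutoff. Let $\varepsilon\to0$ and use continuity. ∎

*Proof of (iii).* Put $s=s_\sigma$, $t=s_\mu$ and $\kappa=Y(s)/s^2\ge B^{-4}$. The hypotheses give fixed $a,m$ and $c>0$ such that

$$E_{a,m}(s)\le\kappa t^{a+2},\qquad\kappa t^2\le B^{-c}Y(t).$$

Write $U=r_a^{(a)}=H-\pi$, where $\pi\in\mathcal P_m$. Let $\phi_r$ be the rescaling to $[-r,r]$ of a fixed smooth probability density. Integration by parts gives

$$|(U*\phi_r)^{(i)}|\le C\kappa t^{a+2}r^{-a-i}\quad\text{on }[r,s-r],\qquad i=0,1,2. \tag{17}$$

**1. Use concavity to obtain pointwise bounds.** On $[0,s]$, $H$ is within $Y(s)$ of a linear function. Taking $r=s/4$ in (17) thus bounds $(\pi*\phi_r)''$ by $C\kappa$ on $[s/4,3s/4]$. Equivalence of norms on $\mathcal P_m$ gives $|\pi''|\le C\kappa$ on $[0,s]$.

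Since $h$ is nonincreasing, so is $U'-C\kappa v$. Now take $r=t/3$. Up to $O(\kappa t)$, $U'(v)$ lies between the averages $(U*\phi_r)'(v\pm r)$. By (17), $|U'|\le C\kappa t$ on $[2r,s-2r]$, and then $|U|\le C\kappa t^2$ on $[t,s/2]$.

In particular, $\pi'=h(t)+O(\kappa t)$ on $[0,t]$. The function $g=-U/Y(t)$ consequently satisfies

$$g(v)=\frac1{Y(t)}\int_{\min\{v,t\}}^t\big(h-h(t)\big)+O(B^{-c})\qquad(0\le v\le s/2).$$

Thus $|g|\le2$ on $[0,s/2]$. By (12), $g\ge\tau^2/3$ on $[0,x_2]$. Polynomial extrapolation gives $|g|\le B^C$ on $[0,1]$.

**2. Turn the residual into a cutoff.** With $b=\lceil\tau^{-4}\log^2B\rceil$, set

$$\chi_0=\big(1-(1-g^2/4)^b\big)^{\lceil4B^n/c\rceil}.$$

Its degree is $B^{n+o(1)}$. It is $1-o(1)$ on $[0,x_2]$ and at most $w_t^{-B^n}$ on $[0,s/2]$. On $[s/2,1]$, its modulus is at most $\exp(B^{n+o(1)})$. Multiplying it by a $(\sigma+\varepsilon,n+\varepsilon)$-cutoff gives a $(\mu,n)$-cutoff. Let $\varepsilon\to0$. ∎

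### B.4 Balancing loss against flatness

Write $\mathsf y(\sigma-)$ for the left limit.

**Lemma B.2.** *For every $\zeta>0$ there is $(\sigma,n)\in\Omega$, with $\sigma>0$, such that*

$$\mathsf d(\sigma,n)\le\xi/4,\qquad2n\ge\xi-\mathsf y(\sigma-)-\zeta .$$

*Proof.* Put $\mathsf n(\sigma)=(\xi-\sigma)/4$. Let $\sigma_1$ be the supremum of those $\sigma<\xi$ with $\mathsf d(\sigma,\mathsf n(\sigma))\le\xi/4$. This set contains zero. If $\sigma_1=\xi$, the bound $\mathsf y(\sigma-)\ge\sigma$ finishes the proof. Otherwise, put $n_1=\mathsf n(\sigma_1)$. Continuity gives $\mathsf d(\sigma_1,n_1)\le\xi/4$.

**1. A stall forces quadratic flattening.** For every $\alpha>\sigma_1$, we have $\ell(\alpha)\ge\sigma_1+n_1$. If not, monotonicity of $\ell$ would make Lemma B.1(i) applicable on $(\sigma_1,\alpha)$, contradicting the definition of $\sigma_1$.

For $\sigma_1<\alpha<\sigma_1+n_1$, we also have $\mathsf y(\alpha)\ge2\alpha-\sigma_1$. If not, every $\sigma$ slightly above $\sigma_1$ would satisfy

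$$\mathsf y(\alpha)-2\alpha<-\sigma\le\mathsf y(\sigma)-2\sigma.$$

Lemma B.1(iii), followed by $\sigma\downarrow\sigma_1$, would give $\mathsf d(\alpha,\mathsf n(\alpha))\le\xi/4$. This is again a contradiction.

Let $\mu\le\xi$ be maximal subject to

$$\ell(\alpha)>\alpha\quad\text{and}\quad\mathsf y(\alpha)\ge2\alpha-\sigma_1\qquad(\sigma_1<\alpha<\mu). \tag{18}$$

We have shown that $\mu\ge\sigma_1+n_1$. Since $\mathsf y\le\xi$, also $\mu\le\sigma_1+2n_1<\xi$. Put $n_*=\sigma_1+2n_1-\mu\in[0,n_1]$. Then $(\mu,n_*)\in\Omega$ and

$$\mathsf y(\mu-)\ge2\mu-\sigma_1=\xi-2n_*.$$

It remains to prove that $\mathsf d(\mu,n_*)\le\xi/4$.

**2. Cross the flat range.** Put $\sigma_*=\mu-n_*=\sigma_1+2(n_1-n_*)$. By (14), $\mathsf d(\sigma_*,n_*)\le\xi/4$.

Let $\sigma_2\in[\sigma_*,\mu]$ be maximal such that $\ell\le\mu$ on $(\sigma_*,\sigma_2)$. On this interval, $0<\ell(\alpha)-\alpha\le n_*$. Lemma B.1(ii) gives $\mathsf d(\sigma_2,n_*)\le\xi/4$. If $\sigma_2=\mu$, we are done.

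Otherwise, every $\sigma\in(\sigma_2,\mu)$ has $\ell(\sigma)>\mu$. The first condition in (18) therefore persists slightly beyond $\mu$. By maximality, the second fails at points $\alpha\ge\mu$ arbitrarily close to $\mu$. For such a point,

$$\mathsf y(\alpha)-2\alpha<-\sigma_1\le\mathsf y(\sigma)-2\sigma.$$

Lemma B.1(iii) gives $\mathsf d(\mu,n_*)\le\mathsf d(\alpha,n_*)\le\mathsf d(\sigma,n_*)$. Let $\sigma\downarrow\sigma_2$. ∎

### B.5 A test that separates the two responses

Since $\xi<4$, we can fix $\zeta>0$ with $\xi/4+8\zeta<1$. Apply Lemma B.2 and amplify by $B^{6\zeta}$. We obtain a $(\sigma,n+6\zeta)$-cutoff $\chi$ of degree at most $B^{\xi/4+7\zeta}$, with $n\le\xi/4$. Let $s$ be its scale. With $Y_*=\max\{Y(2s),4x_0\}$, the lemma gives

$$\sqrt{Y_*/x_0}\le B^{n+\zeta}.$$

If $\xi=0$, the same conclusions hold with $\chi=1$, $s=1$ and $n=0$.

The function $z(v)=H(v)-h(2s)v$ belongs to $\mathcal A_1$. On $[0,2s]$ it is nondecreasing from zero to $Y(2s)$. By (12), its slope on $[0,x_0)$ lies in $[\tau,1]$. Set

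$$\Pi=\Pi_{2x_0,Y_*},\qquad X=\frac{(z-z(x_1))\,\Pi(z)}{2x_0},\qquad b=\lceil B^{4\zeta}\rceil,\qquad Q=\Pi(z)(1-X^2)^b.$$

The degree of $Q$ is $O(B^{n+5\zeta})$. On $[0,2s]$, (6) gives $|X|\le1$. Since $|X|(1-X^2)^b\le b^{-1/2}$, on this interval

$$0\le Q\le\frac{2x_0}{|z-z(x_1)|\sqrt b}\le B^{-\zeta/2}\qquad\text{when }|v-x_1|\ge x_0B^{-\zeta}.$$

When $|v-x_1|\le x_0/\sqrt b$, we instead have $Q\ge3/8$.

Let $f=\chi Q^{\lceil20/\zeta\rceil}$, whose degree is $o(B)$. For $2s\le v\le1$, polynomial extrapolation bounds the power of $Q$ by $\exp(O(B^{n+5\zeta}\log B))$, while $|\chi|\le2^{-B^{n+6\zeta}}$. Hence $f^2\le B^{-20}$ on $[0,1]$ outside $|v-x_1|<x_0B^{-\zeta}$. Also $I=\int_0^1f^2\ge cx_0/\sqrt b\ge B^{-5}$. It follows that

$$\frac1I\int_0^1(v-x_1)^2f^2\le2x_0^2B^{-2\zeta}.$$

By (3), $f^2/I$ and $\tilde f^2/I$ are probability densities with the same second moment about $x_1$. Each puts mass $o(\tau)$ outside the interval $((1-4\tau)x_0,x_0)$. By (12),

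$$\frac1I\int_0^1hf^2\ge h_0+\tau-o(\tau),\qquad\frac1I\int_0^1\tilde h\tilde f^2\le h_0+o(\tau).$$

This contradicts the last identity in (3) and proves Theorem 3.1(a). ∎
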